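# Distinct features make norm-constrained networks optimal approximators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well ReLU networks approximate $s$-Hölder functions on $[0,1]^d$ when the only restriction is a bound $K$ on the product of the layer norms. Let $\alpha=\max\{d/2,2\}$. For $s<\alpha$ the worst-case error is $K^{-s/(\alpha-s)+o(1)}$, and for $s>\alpha$ a constant budget suffices for every accuracy. This closes the gap in the exponent left by Jiao, Wang and Yang. The best earlier upper bound had $(d+3)/2$ in place of $\alpha$. The construction uses the fact that a sum of distinct features has small magnitude. We also find the exponent for networks with learned Lipschitz activations, such as Kolmogorov–Arnold networks.

## 1 Introduction

Modern neural networks have many more parameters than training examples, so their capacity is often measured by the size of their weights [11, 5]. At a given depth, a norm budget $K$ limits the generalization gap on $N$ examples to order $K/\sqrt N$, whatever the width. Such a guarantee is useful only if the target can be approximated within the budget.

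Formally, a ReLU network with $L$ hidden layers computes
$$\Phi^0=x,\qquad \Phi^{\ell+1}=(W_\ell\Phi^\ell+b_\ell)_+,\qquad f(x)=W_L\Phi^L .$$
Following [6], its norm is $\kappa=\|W_L\|\prod_{\ell<L}\max\{1,\|(W_\ell,b_\ell)\|\}$, where $\|\cdot\|$ is the largest $\ell_1$-norm of a row. For the unit Hölder ball $\mathcal H^s$ on $[0,1]^d$, put
$$\mathcal E_L(K)=\sup_{f_0\in\mathcal H^s}\ \inf_{\kappa\le K}\|f_0-f\|_\infty,\qquad \mathcal E(K)=\inf_L\mathcal E_L(K).$$
The width is unrestricted. Jiao, Wang and Yang [6] proved, for $s<d/2$ and $L$ above a constant, that
$$c\,(K\sqrt L)^{-s/(d/2-s)}\le \mathcal E_L(K)\le C\,K^{-s/(d+1)},\tag{1}$$
and left the gap open. Yang and Zhou [14] improved the upper bound to $K^{-s/((d+3)/2-s)}$, using one hidden layer, where this rate is optimal. To our knowledge, no deeper construction has improved on it.

A related notion is the feature diversity of Laakom, Raitoharju, Iosifidis and Gabbouj [7]. Their generalization bounds rest on the polarization identity
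$$\Big(\sum_{m=1}^M\phi_m\Big)^2=M\sum_{m=1}^M\phi_m^2-\frac12\sum_{m\ne n}(\phi_m-\phi_n)^2 .\tag{2}$$
It shows that large pairwise distances between features reduce the magnitude of their sum. For $M$ orthogonal features, the reduction is from $M$ to $\sqrt M$.

We turn this saving in magnitude into a saving in norm. When a network multiplies a coarse function by a rapidly oscillating one, the cost of the oscillation is charged only against the magnitude of the coarse function. Distinct features let us store all the fine detail of a target in coarse functions of small magnitude. The next layer down does the same for those coarse functions.

**Our contributions:** We determine the exponent of $\mathcal E(K)$ in every dimension.

- Theorem 1 gives the upper bound $K^{-s/(\alpha-s)+o(1)}$ with $\alpha=\max\{d/2,2\}$. For $d\ge4$ this matches the exponent of the lower bound in (1).
- Theorem 2 shows that for $d\le3$ the lower bound in (1) is not tight. The exact order is $K^{-s/(2-s)}$.
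- Theorems 3 and 4 give a lower bound that holds at every depth and for all element-wise Lipschitz activations, and the exponent for learned activations.

**Outline of the paper:** Section 2 fixes notation and recalls two standard facts. Section 3 contains the construction. Section 4 treats lower bounds, learned activations and regression. Section 5 discusses what remains open.

## 2 Preliminaries

Let $r=\lceil s\rceil$. The class $\mathcal H^s$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $r-1$ are bounded by $1$, those of order $r-1$ being $(s-r+1)$-Hölder with constant $1$. Constants $c,C>0$ depend only on $d$ and $s$, and may change from line to line.

**Definition 1** (cf. [4, 10]). Write $\operatorname{aconv}$ for the set of finite linear combinations whose coefficients have $\ell_1$-norm at most $1$. Let
$$\mathcal N_0=\operatorname{aconv}\{1,x_1,\dots,x_d\},\qquad \mathcal N_{L+1}=\operatorname{aconv}\big(\{1\}\cup\{g_+:g\in\mathcal N_L\}\big).$$
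Let $\|f\|_{(L)}$ be the least $K$ such that $f$ lies in the uniform closure of $K\mathcal N_L$, and $\infty$ if there is none.

Rescaling layer by layer shows that $K\mathcal N_L$ is exactly the class of networks with $L\ge1$ hidden layers and $\kappa\le K$. Since $x_i=(x_i)_+$ on the cube, the classes increase with $L$. Thus
$$\|f\|_\infty\le\|f\|_{(L+1)}\le\|f\|_{(L)},\qquad \|f_+\|_{(L+1)}\le\|f\|_{(L)} .$$
Because we take closures, the triangle inequality extends to integrals of continuous families of functions.

**Lemma 1** (multilinear Khintchine inequality). *Let $\sigma_{i,l}$, for $1\le i\le d$ and $0\le l<n$, be independent uniform signs. For $p\in\{0,\dots,n-1\}^d$ let $\chi_p(\sigma)=\prod_i\sigma_{i,p_i}$. Then $\mathbb E(\sum_p v_p\chi_p)^4\le3^d\|v\|_2^4$ for every real array $v$.*

For $d=1$ this follows by expansion. In general, write the sum as $\sum_l\sigma_{d,l}Y_l$, bound its fourth moment by $3\,\mathbb E(\sum_lY_l^2)^2\le3(\sum_l\|Y_l\|_{L^4}^2)^2$, and use induction.

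Let $V_k$ be the space of continuous functions that are polynomials of degree at most $r$ in each variable on every cube of the grid of mesh $1/k$. In one variable, let $\psi_\nu$, $0\le\nu\le rk$, be the Lagrange basis for the nodes $\nu/(rk)$. Each $\psi_\nu$ is supported on the cells containing its node, and $\sum_\nu|\psi_\nu|\le C$. In $d$ variables the basis is $\Psi_\nu(x)=\prod_i\psi_{\nu_i}(x_i)$, and the interpolant of $f$ is $I_kf=\sum_\nu f(\nu/(rk))\Psi_\nu$. If $m$ divides $k$, then $V_m\subset V_k$.

**Lemma 2.** *If $f\in\mathcal H^s$, then $\|f-I_kf\|_\infty\le Ck^{-s}$.*

Indeed, on each cube $I_k$ has bounded operator norm and reproduces the Taylor polynomial of $f$.

## 3 Distinct features save norm

We use the following notation.

- The number $a=2$ is the exponent of the cost of a univariate spline. We keep it as a symbol because it changes in Section 4.3.
- We put $\alpha=\max\{d/2,a\}$, $\beta=\min\{d/2,a\}$ and $\tau=\alpha/\beta$.
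- For $j\ge1$ we put $\alpha_j=\alpha+\beta/(1+\tau+\dots+\tau^{j-1})$. These numbers decrease to $\alpha$.
- The base depth is $L_0=1+\lceil\log_2d\rceil$.
- The worst cost at resolution $k$ is $A_j(k)=\sup\{\|f\|_{(L_0+j)}:f\in V_k,\ \|f\|_\infty\le1\}$.

The proof has three steps. We first encode an array by distinct features with weights of small magnitude. We then bound the norm of a product. Finally, we combine the two into a recursion for $A_j(k)$ and solve it.

**Lemma 3.** *Let $F=(F_p)$, $p\in\{0,\dots,n-1\}^d$, have entries in $[-1,1]$. There is a function $\Gamma$ of the signs such that*
$$\mathbb E[\Gamma\chi_p]=F_p\ \text{ for all }p,\qquad \max_\sigma|\Gamma(\sigma)|\le(3n)^{d/2}.$$

*Proof.* The $n^d$ features $\chi_p$ have magnitude $1$, and $\mathbb E(\chi_p-\chi_{p'})^2=2$ for $p\ne p'$. For $Y=\sum_pv_p\chi_p$, polarization as in (2) gives
$$\mathbb EY^2=\sum_{p,p'}v_pv_{p'}\Big(1-\tfrac12\mathbb E(\chi_p-\chi_{p'})^2\Big)=\|v\|_2^2 .$$
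By Hölder's inequality and Lemma 1,
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge3^{-d/2}\|v\|_2 .$$
Hence $Y\mapsto\sum_pv_pF_p$ is a linear functional of norm at most $3^{d/2}\|F\|_2\le(3n)^{d/2}$ on a subspace of $L^1$. A norm-preserving Hahn–Banach extension is represented by the required $\Gamma$. ∎

The next lemma shows why magnitude matters: the norms of two factors are never multiplied together.

**Lemma 4.** *If $g$ and $h$ have finite norm at depth $L$, then*
$$\|gh\|_{(L+1)}\le6\big(\|g\|_{(L)}\|h\|_\infty+\|g\|_\infty\|h\|_{(L)}\big).\tag{3}$$
*If $u_1,\dots,u_d$ are univariate splines of mesh $1/k$ as in Section 2, then*
$$\Big\|\prod_iu_i(x_i)\Big\|_{(L_0)}\le Ck^a\prod_i\|u_i\|_\infty .\tag{4}$$

*Proof.* By homogeneity, assume $\|g\|_\infty=\|h\|_\infty=1$. Let $S=\|g\|_{(L)}+\|h\|_{(L)}$, so $S\ge2$. We have $gh=(\frac{g+h}2)^2-(\frac{g-h}2)^2$. Each $u=(g\pm h)/2$ satisfies $|u|\le1$ and $\|u\|_{(L)}\le S/2$. From
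$$u^2=2\int_0^1\big[(u-t)_++(-u-t)_+\big]\,dt$$
we get $\|u^2\|_{(L+1)}\le2S+2\le3S$. This proves (3).

Now let $u$ be a univariate spline with $|u|\le1$. On each of its $k$ cells, $|u'|\le Ck$ and $|u''|\le Ck^2$. So $u'$ has total variation at most $Ck^2$, jumps included. The formula
$$u(x)=u(0)+u'(0^+)\,x+\int_{(0,1)}(x-t)_+\,du'(t)$$
gives $\|u\|_{(1)}\le Ck^2$. Applying (3) along a binary tree of depth $\lceil\log_2d\rceil$ proves (4). ∎

We can now pass from a fine grid to a coarse one at the price of one layer.

**Lemma 5.** *For integers $m,q\ge1$ and $j\ge0$, with $k=mq$,*
$$A_{j+1}(k)\le C\,q^{d/2}\big(A_j(m)+k^a\big).$$

*Proof.* Let $f=\sum_\nu F_\nu\Psi_\nu\in V_k$ with $\|f\|_\infty\le1$, so that $|F_\nu|\le1$. Put $n=rq$. Write $\nu=nb+p$, with a block index $b\in\{0,\dots,m\}^d$ and a position $p\in\{0,\dots,n-1\}^d$. Coefficients and basis functions with an index beyond $rk$ are set to zero. Every $\Psi_{nb+p}$ is supported in
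$$Q_b=[0,1]^d\cap\prod_i\Big[\frac{b_i-1}m,\frac{b_i+1}m\Big].$$
For each block, let $\Gamma_b$ be given by Lemma 3 for the array $(F_{nb+p})_p$.

Fix $e\in\{0,1,2\}^d$, and let $f_e$ be the part of the expansion of $f$ with $b\equiv e\pmod 3$. Define the fine feature
$$h_\sigma=\sum_{b\equiv e}\sum_p\chi_p(\sigma)\Psi_{nb+p}=\prod_{i=1}^d\Big(\sum_{b_i\equiv e_i}\sum_{p_i}\sigma_{i,p_i}\psi_{nb_i+p_i}(x_i)\Big).$$
It is a product of bounded univariate splines. Hence $\|h_\sigma\|_\infty\le C$, and $\|h_\sigma\|_{(L_0)}\le Ck^a$ by (4).

Define the coarse function $g_\sigma$ by multilinear interpolation on the grid of mesh $1/m$. It takes the value $\Gamma_b(\sigma)$ at all grid vertices in $Q_b$, for each block $b\equiv e$, and $0$ at all other vertices. These boxes are disjoint, so the definition is consistent. We have
$$g_\sigma\in V_m,\qquad\|g_\sigma\|_\infty\le Cq^{d/2},\qquad g_\sigma=\Gamma_b(\sigma)\ \text{ on }Q_b .$$
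The last property gives the exact representation
$$\mathbb E[g_\sigma h_\sigma]=\sum_{b\equiv e}\sum_p\mathbb E[\Gamma_b\chi_p]\,\Psi_{nb+p}=f_e .$$
By (3), for every $\sigma$,
$$\|g_\sigma h_\sigma\|_{(L_0+j+1)}\le6\|g_\sigma\|_\infty\big(A_j(m)\|h_\sigma\|_\infty+\|h_\sigma\|_{(L_0)}\big)\le Cq^{d/2}\big(A_j(m)+k^a\big).$$
Average over $\sigma$ and sum over the $3^d$ values of $e$. ∎

**Lemma 6.** *There is $C_1=C_1(d,s)\ge1$ such that $A_j(k)\le C_1^jk^{\alpha_j}$ for all $j\ge1$ and all powers of two $k$.*

*Proof.* The space $V_1$ has $(r+1)^d$ basis functions, so $A_0(1)\le C$ by (4). Lemma 5 with $m=1$ gives $A_1(k)\le Ck^{d/2+a}=Ck^{\alpha_1}$.

Assume the claim for $j$. Let $m$ be the largest power of two not exceeding $k^{a/\alpha_j}$. It divides $k$, because $\alpha_j\ge a$. Then $A_j(m)\le C_1^jk^a$ and $k/m\le2k^{1-a/\alpha_j}$, so Lemma 5 gives
$$A_{j+1}(k)\le C\,2^{d/2}(C_1^j+1)\,k^{d/2+a-ad/(2\alpha_j)} .$$
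The constant is at most $C_1^{j+1}$ if $C_1$ is large. With $T=1+\tau+\dots+\tau^{j-1}$, the exponent is
$$\alpha+\beta-\frac{\alpha\beta}{\alpha_j}=\alpha+\beta\,\frac{\beta/T}{\alpha+\beta/T}=\alpha+\frac{\beta}{1+\tau T}=\alpha_{j+1}.\qquad∎$$

**Theorem 1.** *Let $\alpha=\max\{d/2,2\}$.*

*(i) If $s<\alpha$, then for all $j\ge1$ and $K\ge1$,*
$$\mathcal E_{L_0+j}(K)\le C^jK^{-s/(\alpha_j-s)} .$$

*(ii) If $s<\alpha$, $d\ne4$ and $K\ge3$, then at some depth $L\le C(1+\log\log K)$,*
$$\mathcal E_L(K)\le C(\log K)^C\,K^{-s/(\alpha-s)} .$$
*For $d=4$ the same holds with $L\le C\sqrt{\log K}$ and with $e^{C\sqrt{\log K}}$ in place of $(\log K)^C$.*

*(iii) If $s>\alpha$, there is a depth $L=L(d,s)$ such that $\|f\|_{(L)}\le C$ for every $f\in\mathcal H^s$.*

*Proof.* For $f\in\mathcal H^s$, let $\Delta_0=I_1f$ and $\Delta_i=I_{2^i}f-I_{2^{i-1}}f$. Then $\Delta_i\in V_{2^i}$, and $\|\Delta_i\|_\infty\le C2^{-is}$ by Lemma 2. Lemma 6 yields
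$$\|I_{2^J}f\|_{(L_0+j)}\le C\,C_1^j\sum_{i=0}^J2^{i(\alpha_j-s)} .\tag{5}$$

If $s>\alpha$, choose $j$ with $\alpha_j<s$ and let $J\to\infty$. This proves (iii).

If $s<\alpha$, then $\alpha_j-s\ge\alpha-s>0$. So (5) is at most $C_2^j2^{J(\alpha_j-s)}$, with $C_2\ge1$ independent of $j$. Take the largest $J\ge0$ for which this is at most $K$. By Lemma 2, the error is at most $C2^{-Js}\le C(K/C_2^j)^{-s/(\alpha_j-s)}$. If there is no such $J$, the zero network satisfies the same bound. This proves (i).

By (i), $\mathcal E_{L_0+j}(K)\le C^jK^{C(\alpha_j-\alpha)}K^{-s/(\alpha-s)}$. If $d\ne4$, then $\tau>1$ and $\alpha_j-\alpha\le\beta\tau^{1-j}$, and we take $j=1+\lceil\log_\tau\log K\rceil$. If $d=4$, then $\alpha_j-\alpha=2/j$, and we take $j=\lceil\sqrt{\log K}\rceil$. This proves (ii). ∎

For $d\ge4$, part (ii) matches the exponent of the lower bound in (1). The improvement over shallow networks appears at constant depth: $\alpha_2=d/2+8/(d+4)$ is below $(d+3)/2$ for every $d\ge2$.

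### Connection to prior studies

The spaces behind Definition 1 were studied by E and Wojtowytsch [4], and by Nakhleh and Nowak [10], who proved that in one variable depth changes the ReLU norm by at most a constant factor. Theorem 1, together with the optimality of the shallow rate in [14], shows that depth gives a polynomial gain as soon as $d\ge2$. Maiale, Trofimova and De Marinis [9] extend the approach of [6] to other activations.

Several of our tools are classical. Multiplication through squares, combined with local polynomial approximation, is used by Yarotsky [16] and in [6]. The duality argument in Lemma 3 is the standard way to obtain bounded coefficients from an $L^1$–$L^2$ equivalence, as in Kashin representations [8]. The principle that pairwise distinctness of features controls the magnitude of the output appears in [7]. There it bounds the estimation error. In Lemma 5 a similar effect bounds the norm of the next layer.

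## 4 Extensions

We now show that Theorem 1 cannot be improved in the exponent at any depth. We then treat learned activations and regression.

### 4.1 Low dimensions

For $d\le3$ the obstruction is one-dimensional. The lower bound below is a form of the depth saturation found in [10]. We include a proof.

**Theorem 2.** *If $d\le3$ and $s<2$, then $cK^{-s/(2-s)}\le\mathcal E(K)\le CK^{-s/(2-s)}$ for $K\ge1$.*

*Proof.* For the upper bound, let $C$ be the constant of Lemma 5. Fix an integer $q\ge2$ with $Cq^{d/2-2}\le1/2$, and put $B=\max\{A_0(1),2Cq^{d/2}\}$. Lemma 5 and induction give $A_j(q^j)\le Bq^{2j}$. Telescoping as in (5) along the resolutions $q^j$ gives norm at most $Cq^{J(2-s)}$ and error at most $Cq^{-Js}$. Choose $J$ as in Theorem 1.

For the lower bound, restrict a network to the edge $\{(t,0,\dots,0)\}$ and extend it by constants outside $[0,1]$. For such a piecewise linear function $u$, let $V(u)$ be the total variation of its sequence of slopes, including the zero slopes at both ends. This is a seminorm, and $V\le2$ on $\mathcal N_0$.

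We claim that $V(u_+)\le V(u)$. On each maximal interval where $u<0$, bounded or not, some slope is nonpositive and some slope is nonnegative. We can therefore insert a zero among the slopes on this interval without changing the variation. Deleting the other slopes on the interval cannot increase it. Treating the intervals one at a time proves the claim. Hence $V\le2K$ on $K\mathcal N_L$ for every $L$.

For a small $c_0$, the function $c_0k^{-s}\cos(\pi kx_1)$ is in $\mathcal H^s$ for all integers $k\ge1$. A network within $c_0k^{-s}/2$ of it has $k$ slopes of alternating sign and of magnitude at least $c_0k^{1-s}$. This forces $K\ge c_0k^{2-s}$. Take the least $k$ for which that inequality fails. ∎

### 4.2 Unbounded depth

The factor $\sqrt L$ in (1) comes from the Rademacher bound of [5]. It leaves open whether very deep networks can do better. We rule this out for a larger class, in which every unit may have its own activation. Let $\mathcal N_0^*=\mathcal N_0$ and
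$$\mathcal N_{L+1}^*=\operatorname{aconv}\big(\{1\}\cup\{\rho\circ g:\ g\in\mathcal N_L^*,\ \rho\text{ is 1-Lipschitz},\ \rho(0)=0\}\big).$$
Define $\mathcal E_L^*$ and $\mathcal E^*$ using the classes $K\mathcal N_L^*$. The related complexity bound of [10] for non-homogeneous activations also grows at least like $\sqrt L$.

We will decompose all activations into folds from one short list, and pay for each fold by a loss of magnitude. The first lemma controls the effect of one fold. Its interpolating path is the one used by Bezdek and Connelly [3]. Below, $G$ is a standard Gaussian vector in $\mathbb R^N$.

**Lemma 7.** *Take finitely many vectors $z_m,z_m'\in\mathbb R^N$ and numbers $o_m$. Suppose that $\|z_m'-z_n'\|_2\le\|z_m-z_n\|_2$ and $\|z_m'-z_m\|_2\le\Delta$ for all $m,n$, where $\Delta>0$. Then*
$$X=\max_m\big(\langle G,z_m'\rangle+o_m\big)-\max_m\big(\langle G,z_m\rangle+o_m\big)$$
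*satisfies $\mathbb P(X\ge\lambda\Delta)\le e^{-2\lambda^2/\pi^2}$ for every $\lambda>0$.*

*Proof.* We may assume the $z_m$ distinct, by keeping the largest offset among equal ones. For $0\le t\le\pi$, define
$$p_m(t)=\Big(\frac{z_m+z_m'}2+\frac{z_m-z_m'}2\cos t,\ \ \frac{z_m-z_m'}2\sin t\Big)\in\mathbb R^{2N}.$$
Then $\|\dot p_m\|_2\le\Delta/2$, and
$$\|p_m-p_n\|_2^2=\tfrac{1+\cos t}2\|z_m-z_n\|_2^2+\tfrac{1-\cos t}2\|z_m'-z_n'\|_2^2 .$$
This is nonincreasing in $t$, so $\langle\dot p_m-\dot p_n,p_m-p_n\rangle\le0$. Extend $G$ to a standard Gaussian $\tilde G$ in $\mathbb R^{2N}$, and put $S(t)=\max_m(\langle\tilde G,p_m(t)\rangle+o_m)$. Then $X=\int_0^\pi S'(t)\,dt$.

Fix $t<\pi$ and $\theta>0$. Let $\Omega_m$ be the set of values of $\tilde G$ for which $m$ is the unique maximizer. The $p_m(t)$ are distinct, so these sets cover $\mathbb R^{2N}$ up to a null set. On $\Omega_m$ we have $S'(t)=\langle\tilde G,\dot p_m\rangle$.

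If $x\in\Omega_m$ and $y\in\Omega_n$ with $m\ne n$, then $\langle x-y,p_m-p_n\rangle>0$. Hence $x-y\ne\theta(\dot p_m-\dot p_n)$, and the translates $\Omega_m-\theta\dot p_m$ are disjoint. Summing their Gaussian measures gives
$$1\ge\sum_m\mathbb E\Big[\mathbf 1_{\Omega_m}e^{\theta\langle\tilde G,\dot p_m\rangle-\theta^2\|\dot p_m\|_2^2/2}\Big]\ge e^{-\theta^2\Delta^2/8}\,\mathbb Ee^{\theta S'(t)} .$$
Jensen's inequality in $t$ gives $\mathbb Ee^{\theta X/\pi}\le e^{\theta^2\Delta^2/8}$. Apply Markov's inequality with $\theta=4\lambda/(\pi\Delta)$. ∎

Fix $N$ points of the cube, and identify each function with its vector of values there. For points $-1\le u<v\le1$ of the grid $\mathbb Z/N$, define the *fold*
$$Z_{u,v}(t)=t-2\int_0^t\mathbf 1_{[u,v]} .$$
It is 1-Lipschitz, fixes $0$, and moves no point by more than $2(v-u)$. There are at most $3N^2$ folds. We apply them to vectors coordinatewise.

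The *base pairs* are $(\pm z,0)$ for $z\in\{1,x_1,\dots,x_d\}$. Let $\mathcal P\subset\mathbb R^N\times[0,\infty)$ be the smallest convex set that contains them and is closed under
$$(z,w)\mapsto(-z,w)\qquad\text{and}\qquad(z,w)\mapsto(Z_{u,v}(z),\ w+v-u).$$
Thus $w$ records the average total length of the folds used. We measure magnitude by $\omega(y)$, the length of the smallest interval containing $0$ and all entries of $y$. This is a seminorm.

**Lemma 8.** *For every $L$ and $y\in\mathcal N_L^*$ there is $(z,w)\in\mathcal P$ with $\|z-y\|_\infty\le1/N$ and $w\le1-\omega(y)$.*

*Proof.* Call a continuous function $\zeta$ a *zigzag* if $\zeta(0)=0$, its slope is $\pm1$ on each grid cell, and its slope is $1$ outside $[-1,1]$. We first show that a zigzag is a composition of folds, whose lengths $v-u$ add up to the length of the set where it decreases. This is the crimping argument for one-dimensional paper folding [1].

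Let $t_1<\dots<t_{2n}$ be the points where the slope changes, and put $t_0=-\infty$ and $t_{2n+1}=\infty$. If $n=0$, then $\zeta$ is the identity. Otherwise let $[t_i,t_{i+1}]$ be a shortest gap, and let $Z$ be its fold. On $[t_{i-1},t_{i+2}]$ we have $\zeta=\pm Z+\text{const}$. By minimality, $Z$ maps this interval onto $[Z(t_{i-1}),Z(t_{i+2})]$, and it translates the remaining rays onto the complementary rays.

It follows that $\zeta=\tilde\zeta\circ Z$, where $\tilde\zeta$ has slopes $\pm1$ and changes slope exactly at the $2n-2$ points $Z(t_l)$, $l\ne i,i+1$. These are grid points in $[-1,1]$, so $\tilde\zeta$ is a zigzag and induction applies. The total decrease of $\zeta(t)-t$ over $\mathbb R$ is twice the length on which $\zeta$ decreases, and it is additive under composition. This gives the statement about lengths.

We now prove the lemma by induction on $L$. The assertion holds for $1,x_1,\dots,x_d$, and it is preserved by sign changes and convex combinations. Suppose it holds for $y$ with the pair $(z,w)$, and consider $\rho(y)$.

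Let $I\subset[-1,1]$ be the interval defining $\omega(y)$. After replacing $\rho$ by $-\rho$ if necessary, there are $t\le t'$ in $I$ with $\rho(t')-\rho(t)=\omega(\rho(y))$. Redefine $\rho$ to have slope $1$ outside $I$, which does not change $\rho(y)$. Since $0\le1-\rho'\le2$ and $t'-t\ge\omega(\rho(y))$,
$$\frac12\int_{\mathbb R}(1-\rho')\le\frac{t'-t-\omega(\rho(y))}2+\omega(y)-(t'-t)\le\omega(y)-\omega(\rho(y)).\tag{6}$$

Let $\bar\rho$ be the piecewise linear interpolant of $\rho$ on the grid. On each cell choose a random slope $\pm1$ whose mean is the slope of $\bar\rho$. This writes $\bar\rho$ as an average of zigzags, whose mean decreasing length is the left side of (6). Therefore $(\bar\rho(z),w')\in\mathcal P$ for some $w'\le1-\omega(\rho(y))$.

It remains to check that the error does not grow. We have $\bar\rho(z_i)=\mathbb E\rho(R)$, where $R$ is the unbiased random rounding of $z_i$ to the endpoints of its cell. So $|\bar\rho(z_i)-\rho(y_i)|\le\mathbb E|R-y_i|$. If $y_i$ lies in that cell, this is at most $1/N$. Otherwise it equals $|z_i-y_i|\le1/N$. ∎

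**Lemma 9.** *For every $L$, we have $\mathbb E\sup_{y\in\mathcal N_L^*}\langle G,y\rangle\le C\sqrt{N\log(2N)}$.*

*Proof.* By monotone convergence, it suffices to treat a finite set of vectors $y$. Their pairs from Lemma 8 are built by finitely many operations. Let $\mathcal P_0$ consist of the base pairs and the outputs of all folds used, with both signs of $z$. Every pair in the construction lies in the convex hull of $\mathcal P_0$. Since $-Z_{u,v}(t)=Z_{-v,-u}(-t)$, every non-base element of $\mathcal P_0$ is a fold of a pair in this hull.

Fix $\lambda>0$, and give $(z,w)$ the linear score $\langle G,z\rangle-2\lambda\sqrt N\,w$. For each fold $Z_{u,v}$, apply Lemma 7 to its finitely many inputs, with offsets $-2\lambda\sqrt N\,w$ and $\Delta=2(v-u)\sqrt N$. The fold increases the penalty by exactly $\lambda\Delta$. So, except with probability $e^{-2\lambda^2/\pi^2}$, all its outputs score strictly less than its best input.

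By a union bound, with probability at least $1-3N^2e^{-2\lambda^2/\pi^2}$, the largest score on $\mathcal P_0$ is attained at a base pair. Let $S_0$ be the largest base score. On this event, $\langle G,z\rangle\le S_0+2\lambda\sqrt N$ for all the pairs given by Lemma 8, because they have $w\le1$.

Integrating this tail bound contributes $C\sqrt{N\log(2N)}$. Also $\mathbb ES_0\le\sqrt{2N\log(2d+2)}$, and replacing $z$ by $y$ costs at most $\mathbb E\|G\|_1/N\le1$. ∎

**Theorem 3.** *If $s<d/2$ and $K\ge3$, then at every depth*
$$\mathcal E_L(K)\ge\mathcal E_L^*(K)\ge c\,\big(K\sqrt{\log K}\big)^{-s/(d/2-s)} .$$
*Consequently, for every $d\ge1$ and $s<\alpha=\max\{d/2,2\}$,*
$$\mathcal E(K)=K^{-s/(\alpha-s)+o(1)}\qquad\text{as }K\to\infty .$$

*Proof.* Take the $N=k^d$ centers of the cubes of mesh $1/k$. Using smooth bumps with disjoint supports, $\mathcal H^s$ realizes every pattern of values $\pm c_0k^{-s}$ at these points. Suppose $\mathcal E_L^*(K)<c_0k^{-s}/2$. Matching the signs of $G$ and applying Lemma 9 gives
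$$\tfrac12c_0k^{-s}N\sqrt{2/\pi}\le CK\sqrt{N\log(2N)} .$$
Thus $k^{d/2-s}\le CK\sqrt{\log(2k)}$. This fails for $k=\lceil(C'K\sqrt{\log K})^{1/(d/2-s)}\rceil$ when $C'$ is large, which proves the lower bound. The consequence follows from Theorem 1 for $d\ge4$ and from Theorem 2 for $d\le3$. ∎

### 4.3 Learned activations

The classes $K\mathcal N_L^*$ contain the deep spline networks of [12] under our row-sum constraint. They also contain the Kolmogorov–Arnold networks of [17], when an edge function $\varphi$ is given the weight $\operatorname{Lip}(\varphi)+|\varphi(0)|$. The next result gives the smoothness above which such superpositions reach every accuracy with a bounded product of layer norms.

**Theorem 4.** *Let $\alpha^*=\max\{d/2,1\}$. If $s<\alpha^*$, then $\mathcal E^*(K)=K^{-s/(\alpha^*-s)+o(1)}$. If $s>\alpha^*$, then $\mathcal E_L^*(K)=0$ for some $L$ and $K$ depending only on $d$ and $s$.*

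*Proof.* ReLU is still allowed, so (3) holds for the new norms. A univariate spline of mesh $1/k$ bounded by $1$ is $Ck$-Lipschitz, so it now costs at most $Ck$. Hence (4), Lemmas 5 and 6, and the proof of Theorem 1 hold with $a=1$. The case $\tau=1$ is now $d=2$.

For $d\ge2$, the lower bound is Theorem 3. For $d=1$, all functions in $K\mathcal N_L^*$ are $K$-Lipschitz. Approximating $c_0k^{-s}\cos(\pi kx)$ within half its amplitude therefore requires $K\ge c_0k^{1-s}$. ∎

Thus learning the activations improves the exponent exactly when $d\le3$.

### 4.4 Regression

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. in $[0,1]^d\times[-1,1]$, with regression function $f_0\in\mathcal H^s$.

**Corollary 1.** *Let $d\ge4$, $s<d/2$ and $K=N^{(d-2s)/(2d+4s)}$. Let $L$ be at least the depth in Theorem 1(ii). The least-squares estimator $\hat f$ over the closure of $K\mathcal N_L$, with outputs clipped to $[-1,1]$, satisfies*
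$$\mathbb E\|\hat f-f_0\|_{L^2(P_X)}^2\le N^{-2s/(2s+d)+o(1)} .$$

*Proof.* Clipping does not increase the approximation error. By symmetrization, contraction and the comparison of Rademacher with Gaussian averages [2], Lemma 9 bounds the left side by $\mathcal E_L(K)^2+CK\sqrt{\log(2N)/N}$. Both terms have the stated order. ∎

This is the minimax exponent [13]. It was obtained for shallow networks by a localized analysis in [15]. With Theorem 1, the plain global complexity bound is enough, at any sufficiently large depth.

## 5 Discussion and open problems

We determined the approximation exponent of norm-constrained ReLU networks in every dimension. It is set by the larger of two costs at resolution $k$: the cost $k^2$ of one univariate oscillation, and the cost $k^{d/2}$ of fitting $k^d$ arbitrary signs. Distinct features allow a deep network to pay essentially the maximum of the two.

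For $d\ge4$ our bounds differ by a subpolynomial factor, which is polylogarithmic when $d\ge5$. We also do not settle the endpoint $s=\alpha$.

**Open Problem 1.** What is the exact order of $\mathcal E(K)$ for $d\ge4$, and at $s=\alpha$?

Our networks are finite, but we have not tried to make them narrow. We also do not claim that $\alpha_j$ is optimal at depth $L_0+j$.

**Open Problem 2.** How much width and depth are needed to come within a given distance of the optimal exponent?
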